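# Units of Measure Characterize Backward Stability for Generic Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sound analyses of backward error restrict how a program may reuse its variables, and they reject many stable programs. We determine which programs are backward stable when their constants are generic. Our programs are straight-line and use multiplication, division, square root, and additions $c_1u+c_2v$. Each addition has its own nonzero real weights, which the analysis may not perturb. Errors are componentwise and follow Olver's model. First, for all weights outside an explicit closed null set, every such program is mixed forward–backward stable, uniformly over its inputs and however it reuses variables. Second, a program with no redundant addition is backward stable for almost all weights if and only if it can be typed with units of measure so that its outputs have independent units. This condition is decidable in polynomial time. Third, such a program has one bound for all weights exactly when its witnesses can be given by shifts that depend only on the rounding errors. For a typable program of size $s$ whose log-weights are independent with bounded densities, the bound is $2^{O(s)}$ with high probability, and exponential growth is unavoidable in general.

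## 1 Introduction

A floating-point program is *backward stable* if each computed result is the exact result for slightly different data. This is the standard test of a numerical algorithm [13], but it is hard to check mechanically. The usual obstacle is variable reuse: two uses of one variable may require incompatible perturbations.

The language Bean [17] avoids the obstacle by forbidding the reuse of perturbed variables, and its authors ask whether a more permissive system can be sound. Zielinski and Hsu [27] give one. Their category **Shel** represents perturbations as *shifts* and tracks correlations between them. Both systems are incomplete, which leaves a basic question open: what property of a program actually determines whether it is backward stable?

In this work, we answer the question for straight-line programs whose additions carry generic weights. The property turns out to be dimensional consistency, as checked by Kennedy's type system for units of measure [18]. That system places no limit on the number of uses of a variable. Our results concern backward stability itself in Olver's rounding model: the witness may depend on the input in any way, and the bound must hold for every input. Only the weights are generic, and the bound may depend on them.

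**Contribution 1: Soundness.** In Section 4, we define a closed null set of *resonant* weights. For all other weights, every rounded run stays close to an exact run at every intermediate value. If the outputs can be given independent units, the program is then backward stable. Resonance is explicit, so the result also certifies concrete programs that have no input-independent witness.

**Contribution 2: Completeness.** In Section 5, we prove the converse for programs with no redundant addition. If the outputs cannot be given independent units, backward stability fails on a nonempty open set of signed weights. We also show that shifts of the kind used in **Shel** exist precisely when one bound works for all weights. Both characterizations are rank conditions, decidable by Gaussian elimination.

**Contribution 3: Quantitative Bounds.** In Section 6, we bound the backward error of typable programs with random weights. The bound is singly exponential in the program size, and we show that this order is necessary. For polynomial expressions in a fixed number of variables, the bound is polynomial.

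## 2 Background

This section fixes the error model and the class of programs, and gives an example that motivates the results.

### 2.1 Floating-Point Error

In Olver's model [23], each operation returns its exact result multiplied by $e^\delta$, where $|\delta|\le\varepsilon$. The matching distance on $\mathbb R$ is $|\ln(x/y)|$ if $xy>0$, zero if $x=y=0$, and infinite otherwise. For vectors, $d(x,y)$ is the largest distance between corresponding entries. Vectors at finite distance have the same signs and the same zeros.

Operations on vectors, such as $xe^\sigma$ and $\ln|x|$, are entrywise. The exception is the monomial notation $z^a=\prod_i z_i^{a_i}$.

### 2.2 Programs and Backward Stability

**Definition 2.1 (Program).** A *program* is a list of nodes: $n\ge1$ inputs, the constant $1$, and $s$ operations on earlier nodes. The operations are
$$\mathbf{mul}\,u\,v=uv,\qquad \mathbf{div}\,u\,v=u/v,\qquad \mathbf{sqrt}\,u=\sqrt{|u|},\qquad \mathbf{add}\,u\,v=c_1u+c_2v .$$
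Every input is used at least once, and any node may be used many times. The outputs are $m\ge1$ distinct operation nodes. Each of the $k$ additions $g$ has its own *weights* $c_{g1},c_{g2}$, and these form a vector $c\in(\mathbb R\setminus\{0\})^{2k}$. We write $f_c$ for the exact function computed.

An *$\varepsilon$-run* assigns real values to the nodes, with nonzero denominators, so that each operation holds up to errors $|\delta|\le\varepsilon$. An addition returns $(c_1ue^{\delta_1}+c_2ve^{\delta_2})e^{\delta_3}$. Ordinary addition and subtraction are the special case of weights $\pm1$ with $\delta_1=\delta_2=0$. A $0$-run is called *exact*.

**Definition 2.2 (Stability).** Fix the weights. A program has one of the following properties if there is an $\varepsilon_0>0$ such that the stated condition holds for every $\varepsilon\le\varepsilon_0$ and every $\varepsilon$-run $\hat v$, with input $x$ and output $\hat y$.

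- It is *$\alpha$-backward stable* if there is a *witness* $\tilde x$ with $f_c(\tilde x)=\hat y$ and $d(x,\tilde x)\le\alpha\varepsilon$.
- It is *$\alpha$-traceable* if there is an exact run $\tilde v$ with $d(\hat v,\tilde v)\le\alpha\varepsilon$, the distance being taken over all nodes.

We omit $\alpha$ when some finite value works. Traceability implies mixed forward–backward stability, which asks for closeness only at the inputs and outputs. Neither definition allows the weights to change.

The inputs and errors in a run are arbitrary. Our positive results therefore cover IEEE arithmetic of sufficient precision, without underflow or overflow. Our negative results are statements about the model.

An addition is *redundant* if, for positive inputs and weights, multiplying both of its weights by a common positive factor never changes the outputs. Examples are dead code and an addition $g$ that is used only in $\mathbf{div}\,g\,g$.

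### 2.3 A Motivating Example

Consider the direct evaluation of $Ax^2+Bxy+Cy^2$. A rounded run evaluates a form with slightly different coefficients, and in general this changes $B^2/(AC)$. Rescaling $x$ and $y$ preserves that ratio. Hence no shift of the inputs that depends only on the rounding errors can serve as a witness.

Sometimes there is no witness at all. The program for $x^2-2xy+y^2$ can return a negative number. Yet we will see that the program for $x^2+xy-y^2$, which reuses its variables in the same way, is backward stable. The first program fails because its coefficients satisfy a special equation. We will show that this is the only way a suitably typed program can fail.

## 3 Units of Measure

We now give the type system, express it by two matrices, and state the main theorem.

### 3.1 Types

A *type* is a vector in $\mathbb Q^m$, read as the exponents of $m$ base units. The rules are those of dimensional analysis [18], with dimensionless weights:
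$$\frac{}{1:0}\qquad
\frac{u:\theta\quad v:\theta'}{\mathbf{mul}\,u\,v:\theta+\theta'}\qquad
\frac{u:\theta\quad v:\theta'}{\mathbf{div}\,u\,v:\theta-\theta'}\qquad
\frac{u:\theta}{\mathbf{sqrt}\,u:\theta/2}\qquad
\frac{u:\theta\quad v:\theta}{\mathbf{add}\,u\,v:\theta}$$

**Definition 3.1.** A program is *well-dimensioned* if its inputs can be given types so that every node is typable and the $j$th output has the $j$th standard basis vector as its type.

With a single output, this says that the output can be given a nontrivial unit.

### 3.2 The Exponent Matrices

Call the inputs and additions *atoms*. In exact arithmetic, the value of a node $u$ is a function $M_u(z)$ of the atom values $z\in\mathbb R^{n+k}$, built from products, quotients and square roots. It has an exponent vector $a_u\in\mathbb Q^{n+k}$ such that
$$M_u(ze^\sigma)=M_u(z)\,e^{a_u\cdot\sigma},\qquad M_u(z)=z^{a_u}\ \text{ for } z>0 .$$
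We identify an exact run with its vector $z$. For an addition $g$, the subscript $gl$ refers to its $l$th operand.

Let $B$ be the matrix with the $2k$ rows $B_{gl}=a_{gl}-a_g$, and let $O$ be the matrix whose $m$ rows are the exponent vectors of the outputs. Put $L=\ker B^{\mathsf T}$.

Each coordinate of a typing is determined by its values $\sigma$ on the atoms, and the addition rule says that $B\sigma=0$. Thus
$$\text{the program is well-dimensioned}\iff O(\ker B)=\mathbb R^m. \tag{1}$$

**Lemma 3.2 (Scaling).** *If $z$ is an exact run for the weights $c$, then $ze^\sigma$ is an exact run for $ce^{-B\sigma}$. Its outputs are those of $z$ multiplied by $e^{O\sigma}$.*

*Proof.* Both terms $c_{gl}M_{gl}(z)$ of an addition $g$ are multiplied by $e^{\sigma_g}$, as is its result. ∎

**Lemma 3.3 (Errors as Weights).** *Let $\hat v$ be an $\varepsilon$-run with atom values $z$. Then $\hat v_u=M_u(z)e^{h_u}$ for every node $u$, and $z$ is an exact run for weights $ce^\gamma$. The vectors $h$ and $\gamma$ are linear functions of the rounding errors that depend only on the program. Their entries are at most $2^{s+1}\varepsilon$ in magnitude.*

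*Proof.* Set $h=0$ at the atoms and the constant. At a product, quotient or square root, set $h$ equal to $h_u+h_v+\delta$, $h_u-h_v+\delta$ or $h_u/2+\delta$, respectively. By induction, $|h|\le(2^j-1)\varepsilon$ at the $j$th operation. Now take $\gamma_{gl}=h_{gl}+\delta_l+\delta_3$, using the errors of the addition $g$. ∎

### 3.3 The Main Theorem

**Theorem 3.4.**

1. *Every program is traceable for all weights outside a closed null set. If the program is well-dimensioned, it is backward stable for those weights.*
2. *If a program has no redundant addition and is not well-dimensioned, there is a nonempty open set of weights for which it is not backward stable.*
3. *For a program with no redundant addition, the following are equivalent.*
   - *(a) For some $\alpha$, the program is $\alpha$-backward stable for all weights.*
   - *(b) The program is well-dimensioned and $L=0$. Equivalently, the $2k+m$ rows of $B$ and $O$ are linearly independent.*
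   - *(c) There is a linear map $b$ such that, for all weights, $xe^{b(\delta)}$ is a witness for every run with input $x$ and errors $\delta$.*

The entries of $B$ and $O$ have $O(s)$ bits, so conditions (1) and (b) are decidable in deterministic polynomial time. Condition (c) describes the witnesses built in **Shel**, whose backward maps use the rounding errors but not the input values.

The hypothesis on redundancy is needed. With $g=\mathbf{add}\,x\,1$, the program $\mathbf{mul}\,x\,(\mathbf{div}\,g\,g)$ is backward stable but is not well-dimensioned.

## 4 Soundness

By Lemma 3.3, a rounded run is close to an exact run for nearby weights. We will move the weights back to $c$ and carry the run along. We first identify the weights for which this can fail.

### 4.1 Resonance

Write each addition as an equation $q_{g1}+q_{g2}+q_{g3}=0$, where $q_{gl}=c_{gl}M_{gl}(z)$ for $l=1,2$ and $q_{g3}=-z_g$. Accordingly, put $c_{g3}=-1$ and $a_{g3}=a_g$. Extend each $w\in\mathbb R^{2k}$ to $3k$ entries by
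$$\bar w_g=w_{g1}+w_{g2},\qquad w_{g3}=-\bar w_g .$$
Then $L$ consists of the vectors that satisfy
$$\sum_{l=1}^3w_{gl}=0\ \text{ for each } g,\qquad \sum_g\sum_{l=1}^3w_{gl}\,a_{gl}=0. \tag{2}$$

**Definition 4.1.** The weights $c$ are *resonant* if there is a nonzero $w\in L$, with support $S$ among the $3k$ entries, such that
$$\prod_{gl\in S}\left|\frac{w_{gl}}{c_{gl}}\right|^{w'_{gl}}=1\qquad\text{for every } w'\in L \text{ supported in } S. \tag{3}$$

This is a real form of the Horn–Kapranov parametrization of discriminants [10, 16]. If $L=0$, no weights are resonant. If $\dim L=1$, resonance is a single explicit equation.

**Lemma 4.2.** *The resonant weights form a closed null set.*

*Proof.* Take a convergent sequence of resonant weights, and normalize the corresponding vectors $w$ to unit length. This does not affect (3), since the entries of each $w'$ sum to zero. A subsequence of these vectors converges, and their supports eventually contain the support of the limit. Hence (3) passes to the limit, and the set is closed.

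Now fix $S$. Let $L_S\ne0$ be the space of vectors in $L$ supported in $S$, and let $\pi$ be the orthogonal projection onto it. Condition (3) says that $\pi(\ln|c|)=\pi(\ln|w|)$, where entries outside $S$ are ignored. The right side ranges over a smooth image of an open subset of the unit sphere of $L_S$, which is a null set in $L_S$.

The left side is a linear function of the $2k$ numbers $\ln|c_{g1}|,\ln|c_{g2}|$. This function is onto $L_S$, because a vector of $L$ that vanishes in those $2k$ entries is zero. So the preimage of the null set is null. There are finitely many choices of $S$. ∎

### 4.2 Tracing a Rounded Run

**Theorem 4.3.** *A program with nonresonant weights is traceable.*

*Proof.* For an exact run $z$ with no zero entry and weights $c'$, let $A$ be the $k\times(n+k)$ matrix with rows
$$A_g=\frac{1}{\|q_g\|_2}\sum_{l=1}^3q_{gl}\,a_{gl}.$$
Up to row scaling, $A$ is the Jacobian of the addition equations with respect to $p=\ln|z|$.

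*Step 1: a uniform bound.* We claim that the least singular value of $A$ is at least some $\mu_0>0$, for all such runs and all $c'$ in a ball around $c$.

Otherwise there is a sequence of runs, weights $c'\to c$, and unit vectors $\mu$ with $A^{\mathsf T}\mu\to0$. The vectors $\omega$ with entries $\omega_{gl}=\mu_gq_{gl}/\|q_g\|_2$ have unit length. A subsequence converges to a nonzero $w$ that satisfies (2). On the support $S$ of $w$, we eventually have
$$\ln|\omega_{gl}/c'_{gl}|=\ln\big(|\mu_g|/\|q_g\|_2\big)+a_{gl}\cdot p .$$
Multiply by $w'_{gl}$, for any $w'\in L$ supported in $S$, and sum. By (2), the right side sums to zero. In the limit we obtain (3), which contradicts nonresonance.

*Step 2: moving the weights.* Take a run with no zero entry for weights $c'$ in this ball. Move the weights along $c'e^{t\ln(c/c')}$ for $0\le t\le1$, keeping the signs of the atoms fixed. The addition equations are preserved if
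$$A_g\cdot\dot p=-\frac1{\|q_g\|_2}\sum_{l=1}^2q_{gl}\ln(c_{gl}/c'_{gl})\qquad\text{for each } g.$$
The least-norm solution is a smooth vector field of speed at most $\sqrt{2k}\,d(c,c')/\mu_0$. Its trajectory therefore stays bounded and exists up to $t=1$. We obtain an exact run for $c$ within distance $K\,d(c,c')$ of the given run at every node, where $K$ depends only on the program and $c$.

*Step 3: zeros.* Any exact run $v$ for weights $c'$ in the open ball is a limit of exact runs $v^{(i)}$ with no zero entry, for weights tending to $c'$. To construct them, perturb the inputs and then the weights, one addition at a time. Step 2 gives exact runs $v^{(i)}e^{\sigma^{(i)}}$ for $c$, with $\sigma^{(i)}$ bounded. A subsequence converges to $ve^\sigma$ with $\|\sigma\|_\infty\le K\,d(c,c')$. Its denominators are nonzero, so it is an exact run by continuity.

Lemma 3.3 now gives traceability with $\alpha=2^{s+1}(K+1)$. ∎

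### 4.3 Absorbing the Output Error

Traceability leaves a small error in each output. A change of units removes it.

**Lemma 4.4.** *Suppose a program is well-dimensioned and $\alpha$-traceable, and let $\beta\ge0$. For every $\varepsilon$-run with $\varepsilon\le\varepsilon_0$ and every $y$ with $d(\hat y,y)\le\beta\varepsilon$, there is an $\tilde x$ such that*
$$f_c(\tilde x)=y,\qquad d(x,\tilde x)\le2^{O(s)}(\alpha+\beta)\varepsilon .$$

*Proof.* Let $z$ be an exact run within $\alpha\varepsilon$ of the given run, and let $y'$ be its output. Then $y=y'e^t$ for some $t$ with $\|t\|_\infty\le(\alpha+\beta)\varepsilon$. By (1), there is a $\sigma$ with $B\sigma=0$ and $O\sigma=t$. By Lemma 3.2, $ze^\sigma$ is an exact run for $c$ with output $y$.

It remains to bound $\sigma$. The typing rules are $O(s)$ integer equations whose rows have norm at most $3$. Cramer's rule and Hadamard's inequality give a typing with entries of size $2^{O(s)}$. Taking $\sigma_u$ to be the inner product of the type of $u$ with $t$ gives $\|\sigma\|_\infty\le2^{O(s)}\|t\|_\infty$. ∎

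The conclusion is the defining property of a *relational backward error lens* [27]. With $\beta=0$, it is backward stability. Together, Lemma 4.2, Theorem 4.3 and Lemma 4.4 prove Theorem 3.4(1).

**Remark 4.5.** The exact run has the same sign as the rounded run at every node. Theorem 3.4(1) therefore extends to finite programs that branch on the signs of nodes, by applying it to each path. For backward stability, we require each path to be well-dimensioned.

## 5 Completeness

We now turn a failure of typing into a failure of stability. A critical point of $f_c$ is an obvious obstruction, but there may be none. For example, $(c_1x+c_2y)/(c_3x+c_4y)$ is not well-dimensioned, yet it has critical points only when $c_1c_4=c_2c_3$. For other weights, its instability appears in the limit $x/y\to0$. We must find such limits in an arbitrary program while keeping the weights fixed.

Throughout this section, the program has no redundant addition.

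### 5.1 Flows

A *flow* is a pair $\xi=(\nu,w)\in\mathbb R^m\times\mathbb R^{2k}$ such that $O^{\mathsf T}\nu+B^{\mathsf T}w$ vanishes at every addition. We write $\tau\in\mathbb R^n$ for the entries of this vector at the inputs. Let $F$ be the vector space of flows, and let $\Omega$ be its image under $\xi\mapsto(\nu,\tau)$.

An exact run is *positive* if $z>0$. Its weights may have either sign. Its *shares* are $\lambda_{gl}=c_{gl}z^{B_{gl}}$, and they satisfy $\lambda_{g1}+\lambda_{g2}=1$. A flow is *attached* to the run if $w_{gl}=\bar w_g\lambda_{gl}$ for all $g$ and $l=1,2$. Attached flows are the adjoints computed by reverse-mode differentiation [21], in logarithmic coordinates.

**Lemma 5.1.** *For each positive exact run and each $\nu$, exactly one flow $(\nu,w)$ is attached to the run. At that run,*
$$\nu\cdot \mathrm d\ln f_c(x)=\tau\cdot \mathrm d\ln x+w\cdot \mathrm d\ln|c|. \tag{4}$$

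*Proof.* The flow condition at $g$ reads
$$\bar w_g=(O^{\mathsf T}\nu)_g+\sum_{h>g}\sum_{l=1}^2w_{hl}\,(a_{hl})_g .$$
It determines $w$, working from the last addition to the first. Differentiate $\lambda_{g1}+\lambda_{g2}=1$, multiply by $\bar w_g$, and sum over $g$. This gives $w\cdot \mathrm d\ln|c|+(B^{\mathsf T}w)\cdot \mathrm d\ln z=0$. Adding this to $\nu\cdot \mathrm d\ln f_c=(O^{\mathsf T}\nu)\cdot \mathrm d\ln z$ yields (4). ∎

**Lemma 5.2.** *If the program is $\alpha$-backward stable for $c$, then every flow attached to a positive exact run for $c$ satisfies*
$$\|\nu\|_1\le3\alpha\|\tau\|_1,\qquad \|w\|_1\le\alpha\|\tau\|_1 .$$

*Proof.* Multiply the value of the $j$th output by $e^{\varepsilon\operatorname{sign}\nu_j}$ for each $j$, and leave all other nodes unchanged. The result is a $3\varepsilon$-run on the same input, in which $\nu\cdot\ln\hat y$ has increased by $\varepsilon\|\nu\|_1$. By (4), a witness can produce an increase of at most $3\alpha\varepsilon\|\tau\|_1+o(\varepsilon)$. Letting $\varepsilon\to0$ proves the first inequality.

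For the second, give the $l$th term of each addition $g$ the error $\varepsilon\operatorname{sign}w_{gl}$, and set all other errors to zero. By (4), the increase is now $\varepsilon\|w\|_1+o(\varepsilon)$, and we conclude in the same way. ∎

Call a flow *regular* if all $3k$ entries of $w$ are nonzero. A regular flow determines shares $\lambda_{gl}(w)=w_{gl}/\bar w_g$. Choose an integer basis $w^1,\dots,w^r\in\mathbb Z^{2k}$ of $L$, and define the *invariants* of a weight vector by
$$I(c)=\big(c^{w^1},\dots,c^{w^r}\big).$$
When $r=0$, the map $I$ takes values in a single point. Since $B^{\mathsf T}w^j=0$, the shares of any positive exact run satisfy $I(\lambda)=I(c)$.

**Lemma 5.3.** *Regular flows are dense in $F$. A regular flow is attached to a positive exact run for $c$ whenever $c$ and $\lambda(w)$ have the same signs and the same invariants.*

*Proof.* For $x>0$ and $c>0$, let $\xi(x,c,\nu)$ be the attached flow. By (4), $\bar w_g$ is the derivative of $\nu\cdot\ln f_c$ under a common scaling of the weights of $g$. Since $g$ is not redundant, this analytic function of $(x,c,\nu)$ is not identically zero. Hence $\xi(x,c,\nu)$ is regular on a dense open set of arguments. In particular, none of the $3k$ linear forms $w_{gl}$ vanishes on $F$, which proves density.

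For the second claim, $\ln|\lambda(w)|-\ln|c|$ is orthogonal to $\ker B^{\mathsf T}$. It therefore equals $B\ln z$ for some $z>0$. Then $c_{gl}z^{B_{gl}}=\lambda_{gl}(w)$. These numbers sum to $1$ at each addition, so $z$ is the required run. ∎

### 5.2 Bounds That Hold for All Weights

*Proof of Theorem 3.4(3).* Assume (a). Every regular flow is attached to a positive exact run for the weights $c=\lambda(w)$. By density, the inequalities of Lemma 5.2 hold on all of $F$. A linear dependence among the rows of $B$ and $O$ is a flow with $\tau=0$, so it is trivial. This proves (b).

Assume (b), and take $z,h,\gamma$ from Lemma 3.3. Using a fixed right inverse, solve $B\sigma=\gamma$ and $O\sigma=h_{\rm out}$, where $h_{\rm out}$ lists the entries of $h$ at the outputs. By Lemma 3.2, $ze^\sigma$ is an exact run for $c$ with the computed outputs. The input entries of $\sigma$ give (c).

Finally, (c) implies (a), with $\alpha$ the operator norm of $b$. ∎

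### 5.3 Prescribing a Flow

To prove Theorem 3.4(2), we need to send $\tau$ to zero while holding the invariants fixed. The first step shows that these quantities can be varied independently at a generic flow. We use standard facts about semialgebraic sets [2].

**Lemma 5.4.** *The rational map*
$$\Theta:F\dashrightarrow\mathbb R^r\times\Omega,\qquad \Theta(\nu,w)=\big(I(\lambda(w)),\,\nu,\,\tau\big)$$
*has a surjective derivative at some regular flow.*

*Proof.* For $x>0$ and $c>0$, put $p=\ln x$. By (4), the flow $\xi(x,c,\nu)$ has $\tau=\nabla_p(\nu\cdot\ln f_c)$. Let $H=\partial\tau/\partial p$ be the Hessian. Choose an open box $U$ of arguments $(p,c,\nu)$ on which the flow is regular and $H$ has constant rank. On $U$,
$$\Theta(\xi(x,c,\nu))=(I(c),\nu,\tau).$$
The map $I$ is a submersion, so this composite has rank at least $r+m+\operatorname{rank}H$. It therefore suffices to show that
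$$\dim\Omega\le m+\operatorname{rank}H. \tag{5}$$

*Step 1: the kernel of $H$ is constant.* Fix $c$ and $\nu$. By the constant rank theorem, the map $p\mapsto\tau$ locally has a manifold $Y$ as its image, and its level sets are manifolds tangent to $\ker H$. Since $H$ is symmetric, $\ker H=(T_\tau Y)^\perp$, which is constant along a level set. Each level set is thus locally an affine space with direction $\ker H$. This observation is classical [12].

The level sets are also semialgebraic in the coordinates $x=e^p$. Solving for some coordinates in terms of the others gives semialgebraic functions of the form $\text{const}\cdot\prod_i x_i^{\theta_i}$ on an open box. A power function is semialgebraic only if its exponent is rational. Hence $\ker H$ is a rational subspace at every point of $U$. It varies continuously and has countably many possible values, so it is constant on $U$.

*Step 2: each kernel vector constrains $\Omega$.* Take a rational vector $\sigma\in\ker H$, and put $\theta_j=\sigma\cdot\nabla_p\ln (f_c)_j$. We have $H\sigma=0$ for an open set of $\nu$, so each $\theta_j$ is independent of $p$. Thus, for $t$ near $1$,
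$$(f_c)_j(x_1t^{\sigma_1},\dots,x_nt^{\sigma_n})=t^{\theta_j}(f_c)_j(x).$$
The left side is semialgebraic in $t$, so $\theta_j$ is rational. By continuity, it is also independent of $c$. Every flow that arises from $U$ therefore satisfies the fixed linear equation
$$\sigma\cdot\tau=\theta\cdot\nu. \tag{6}$$

These flows fill an open subset of $F$. Indeed, let $z$ be the run at $(x,c)$. Any flow $(\nu',w')$ close to $\xi(x,c,\nu)$ equals $\xi(x,c',\nu')$ for the nearby weights $c'_{gl}=\lambda_{gl}(w')z^{-B_{gl}}$. So (6) holds on all of $F$. A rational basis of $\ker H$ now gives $n-\operatorname{rank}H$ independent equations on $\Omega\subseteq\mathbb R^{m+n}$, which proves (5). ∎

The second step approaches an arbitrary point of $\Omega$. We find a suitable curve of flows over $\mathbb C$, and then use the linearity of $F$ to make it real.

**Lemma 5.5.** *For every $\omega_0\in\Omega$, there is a nonempty open set $C$ of weights with the following property. For each $c\in C$, there is a sequence of flows attached to positive exact runs for $c$ along which $(\nu,\tau)\to\omega_0$.*

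*Proof.* *Step 1: complex curves.* By Lemma 5.4, the complexification of $\Theta$ is dominant. By Chevalley's theorem, there is a nonzero polynomial $R$ such that every point where $R\ne0$ is the image of a regular complex flow. By the Nullstellensatz, this remains true over every algebraically closed extension of $\mathbb C$. We use the field of Puiseux series in $t$.

Choose $\omega_1\in\Omega$ such that $R(y,\omega_0+\omega_1)$ is not identically zero in $y$. For almost every $y\in\mathbb C^r$, the entries of $y$ are nonzero and $R(y,\omega_0+t\omega_1)$ is a nonzero polynomial in $t$. For each such $y$, take a Puiseux series preimage of $(y,\omega_0+t\omega_1)$, and replace $t$ by a suitable power of $t$. We obtain a regular flow $\xi(t)$ over the Laurent series with
$$I(\lambda(w(t)))=y,\qquad (\nu(t),\tau(t))=\omega_0+O(t).$$
Let $o_{gl}$ be the order of $w_{gl}(t)$ at $t=0$, for $l=1,2,3$. The entries of $y$ have order zero, so
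$$\sum_g\sum_{l=1}^2w^j_{gl}\,(o_{gl}-o_{g3})=0\qquad\text{for } j=1,\dots,r. \tag{7}$$

*Step 2: an affine family.* Fix an integer $N\ge1$ and integers $o_{gl}$ that satisfy (7). Let $\mathcal A$ be the set of Laurent polynomials, with exponents in $[-N,N]$ and coefficients in $F\otimes\mathbb C$, such that
$$w_{gl}(t)=O(t^{o_{gl}})\ \text{ for all } g,l,\qquad(\nu(t),\tau(t))=\omega_0+O(t).$$
This is a finite-dimensional affine space defined by *real* linear equations. For $\xi\in\mathcal A$, put
$$u_{gl}(t)=t^{-o_{gl}}w_{gl}(t),\qquad J(\xi,t)=I\big((-u_{gl}(t)/u_{g3}(t))_{g,\ l\le2}\big).$$
Let $\mathcal A^\circ\subseteq\mathcal A$ be the set where all $u_{gl}(0)$ are nonzero. The map $J$ is rational with real coefficients, and it is regular at $(\xi,0)$ for $\xi\in\mathcal A^\circ$. By (7), it equals $I(\lambda(w(t)))$ for $t\ne0$.

Truncating the series from Step 1 shows that almost every $y$ lies in $J(\mathcal A^\circ,0)$ for some choice of $N$ and $o$. There are countably many choices, so one of these images is not null. By Sard's theorem, $J(\cdot,0)$ has complex rank $r$ at some point of that $\mathcal A^\circ$. This condition is Zariski open, and the real points of $\mathcal A$ are Zariski dense. It therefore holds at a real point $\xi_0\in\mathcal A^\circ$.

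*Step 3: real weights.* Apply the real implicit function theorem at $(\xi_0,0)$. It gives a nonempty open set $Y\subseteq\mathbb R^r$ and, for $y\in Y$ and small $t$, real points $\xi_{y,t}\in\mathcal A$ near $\xi_0$ with $J(\xi_{y,t},t)=y$.

Evaluate the Laurent polynomial $\xi_{y,t}$ at $t>0$. After shrinking the neighborhoods, the result is a regular real flow. Its shares have invariants $y$ and a fixed sign vector $\varsigma$. The coefficients of $\xi_{y,t}$ stay bounded, so $(\nu,\tau)\to\omega_0$ as $t\to0$.

Let $C$ be the set of weights with signs $\varsigma$ and invariants in $Y$. It is open, and it is nonempty because it contains the shares just constructed. For $c\in C$, take $y=I(c)$ and apply Lemma 5.3. ∎

*Proof of Theorem 3.4(2).* By (1), some $\nu_0\ne0$ is orthogonal to $O(\ker B)$. Then $O^{\mathsf T}\nu_0$ lies in the range of $B^{\mathsf T}$, so $(\nu_0,0)\in\Omega$. Apply Lemma 5.5 to this point. For each $c\in C$, we obtain attached flows with $\nu\to\nu_0$ and $\tau\to0$. By Lemma 5.2, the program is not $\alpha$-backward stable for any $\alpha$. ∎

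## 6 The Size of the Bound

The proof of Theorem 4.3 gives no estimate for $\alpha$. We now give one for random weights. The input and the rounding errors may be chosen adversarially after the weights are drawn.

Call a program a *polynomial expression* if it has one output, uses only $\mathbf{add}$ and $\mathbf{mul}$, and uses the result of each operation at most once. Its inputs may still be reused freely.

**Theorem 6.1.** *Fix the signs of the weights. Let the numbers $\ln|c_{gl}|$ be independent, with densities bounded by $\varphi\ge1$, and let $0<\eta<1$. Each of the following holds with probability at least $1-\eta$.*

1. *The program is $\alpha$-traceable with $\alpha=2^{O(s)}\varphi/\eta$ and $\varepsilon_0=1/\alpha$. If it is well-dimensioned, it is also $\alpha$-backward stable.*
2. *A well-dimensioned polynomial expression is $\alpha$-backward stable with $\alpha=(2s)^{O(n)}\varphi/\eta$ and $\varepsilon_0=(2s)^{-O(s)}\eta/\varphi$.*

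The proof uses the following estimate, which we prove in Appendix A.

**Lemma 6.2.** *Let $\Gamma\subseteq\mathbb R^N\times\mathbb R^\ell_{>0}$ be the common zero set of polynomials of degree at most $D$, where $D\ge2$ and $N\ge1$. Let $\ln c_1,\dots,\ln c_\ell$ be independent, with densities bounded by $\varphi\ge1$. For $K,\rho>0$, the following holds outside an event of probability at most*
$$\varphi\big(\ell^2D^{O(N)}/K+D^{O(N+\ell)}\rho\big).$$
*Whenever $(v',c')\in\Gamma$ and $d(c,c')\le\rho$, there is a $v$ with $(v,c)\in\Gamma$ and $d(v,v')\le K\,d(c,c')$.*

*Proof of Theorem 6.1.* For (1), describe the exact runs by polynomial equations in the node values and the magnitudes of the weights. Encode $y=u/v$ by $yv=u$ and $tv=1$. Encode $y=\sqrt{|u|}$ by $y^4=u^2$ and $y=t^2$. Each $t$ is a fresh variable. We have $D=4$ and $N,\ell=O(s)$. Apply Lemma 6.2 with $K=1/\rho=2^{O(s)}\varphi/\eta$, and then use Lemmas 3.3 and 4.4.

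For (2), the recursion in Lemma 3.3 now gives $\hat y=f_{c'}(x)e^h$, with $|h|\le s\varepsilon$ and $d(c,c')\le(s+2)\varepsilon$. Apply Lemma 6.2 to the single equation $y=f_c(x)$, for which $N=n+1$ and $D\le2s+1$. Take $K=(2s)^{O(n)}\varphi/\eta$ and $\rho=(2s)^{-O(s)}\eta/\varphi$. This gives an exact input–output pair for $c$ within distance $(2s)^{O(n)}\varphi\varepsilon/\eta$ of $(x,\hat y)$.

We remove the output error as in Lemma 4.4. Assign a monomial in the inputs to each node by following the first operand of every addition. The typing conditions then become integer equations in the $n$ input types, with rows of norm at most $2s+2$. Cramer's rule gives a typing of size $(2s)^{O(n)}$. ∎

Exponential growth is necessary, even for cubic polynomial expressions.

**Theorem 6.3.** *For every $j\ge1$, there is a well-dimensioned polynomial expression with $j+1$ inputs and fewer than $6j$ operations such that, for all weights within one percent of fixed nominal values, every backward error bound satisfies $\alpha\ge\frac13(5/4)^{j-1}$.*

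*Proof.* On inputs $t,x_1,\dots,x_j$, compute $u_i=x_i^3-3x_it^2$. Then compute $S_j=u_j$ and $S_i=u_i+0.7\,S_{i+1}$, and return $S_1$. The displayed coefficients are the nominal weights. Giving every input the type $1/3$ shows that the program is well-dimensioned.

Set $t=1$, and let each $x_i$ be one of the two critical points of $u_i$. The output is $\sum_i\pm y_i$, where the signs can be chosen freely and $y_i>0$ is the magnitude of the contribution of $u_i$. For weights in the stated range, $1/2\le y_{i+1}/y_i\le4/5$.

Choose each sign to oppose the sum so far. By induction, the $i$th partial sum has magnitude at most $y_i$. Hence $|S_1|\le(4/5)^{j-1}y_1$.

At this input, the derivatives in the $x_i$ vanish. The derivative in $\ln t$ is $3S_1$ by Euler's identity. An error of $\varepsilon$ in $u_1$ changes the output by $y_1\varepsilon+o(\varepsilon)$ in magnitude. Therefore $y_1\le3\alpha|S_1|$. ∎

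The factor $1/\eta$ in Theorem 6.1 is also necessary. The program $\mathbf{add}\,x\,x$ requires $\alpha\ge|c_1|/|c_1+c_2|$.

## 7 Case Studies

We illustrate the possible outcomes of the analysis.

**Example 7.1.** For $\mathbf{add}\,x\,(\mathbf{mul}\,x\,y)$, the rows of $B$ and $O$ are $(1,0,-1)$, $(1,1,-1)$ and $(0,0,1)$. For the Euclidean norm in two variables, they are $(2,0,-1)$, $(0,2,-1)$ and $(0,0,\frac12)$. Both sets are independent. Theorem 3.4(3) recovers the existence of the shifts found for these programs in [27].

**Example 7.2.** Return to the quadratic form of Section 2.3, computed as
$$u=c_{11}x^2+c_{12}xy,\qquad f=c_{21}u+c_{22}y^2 .$$
It is well-dimensioned, and $L$ is spanned by $w=(1,-2,1;\,-1,1,0)$. Equation (3) becomes
$$c_{12}^2\,|c_{21}|=4\,|c_{11}c_{22}| .$$
No choice of weights $\pm1$ satisfies it. Thus the ordinary floating-point programs for $x^2\pm xy\pm y^2$ are backward stable, although no input-independent shift is a witness. The unstable program for $x^2-2xy+y^2$ is resonant.

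**Example 7.3.** Consider a layered network with one output, no biases, and squaring as its activation. Suppose each neuron has at least two incoming edges. With $h$ squaring layers, giving each input the type $2^{-h}$ shows that the network is well-dimensioned.

In the usual evaluation of a weighted sum, each partial sum enters the next addition with weight $1$. This restriction is harmless. Resonance is invariant under the scalings of Lemma 3.2, and there is a unique way to rescale the partial sums that makes these weights have magnitude $1$. By Fubini's theorem, almost all choices of the remaining weights are nonresonant. So, for almost all edge weights, every rounded inference is the exact inference of the same network on a nearby input.

**Example 7.4.** The $2\times2$ Cholesky factorization computes
$$\ell_{11}=\sqrt{a_{11}},\qquad \ell_{21}=a_{21}/\ell_{11},\qquad \ell_{22}=\sqrt{a_{22}-\ell_{21}^2}.$$
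Here $L=0$, so the program is traceable for all weights. Returning $\ell_{22}$ alone gives a well-dimensioned program. Returning all three entries does not, because $\ell_{21}$ and $\ell_{22}$ must have the same type. By Theorem 3.4(3), the full factor has no shift witness that is valid for all inputs and weights. This agrees with [27], where the entries are treated separately and the full factor is noted to need positive definiteness.

## 8 Related Work

**Automated Backward Error Analysis.** Miller and Spooner [22] and Fu et al. [9] estimate backward error numerically. Bean [17] and **Shel** [27] give sound sufficient conditions and are the closest predecessors of this work. We take the view of perturbations as shifts from [27]. Recent frameworks support modular [5] and machine-checked [11] error bounds for given algorithms. Bornemann [3] and Beltrán et al. [1] give conditions under which stable algorithms compose. We know of no earlier characterization of backward stability for generic weights.

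**Units of Measure.** The type system and its interpretation as invariance under scaling are Kennedy's [18]. We use rational exponents. Scaling accounts for Lemma 4.4, but it does not by itself control rounding errors inside a program or imply the converse in Section 5.

**Discriminants and Critical Points.** The exact runs of a program solve a system of trinomial equations. Nonresonance is a form of Newton nondegeneracy, whose genericity is classical [19]. Definition 4.1 and Lemma 4.2 adapt ideas of Kapranov [16] and of Gelfand, Kapranov and Zelevinsky [10]. Lemma 5.4 is related to results on critical points of generic monomials on subvarieties of a torus [8, 14]. Theorem 3.4(2) is similar in spirit to results that force one-forms to have zeros [24]. Our setting requires real solutions, a prescribed and possibly special monomial, and limits at infinity.

**Sard Theorems and Smoothed Analysis.** Generic regularity of semialgebraic families is well studied [6, 15, 20], and there is a quantitative theory on bounded domains [26]. Lemma 6.2 follows the familiar strategy of selecting a curve of nearly critical points. It supplies the singly exponential bound that we need in the relative metric, over an unbounded domain. Probabilistic bounds on condition numbers [4, 7] randomize the whole problem instance, whereas our inputs remain arbitrary.

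## 9 Conclusion and Future Directions

For straight-line programs with generic weights, variable reuse never prevents mixed stability in Olver's model. When no addition is redundant, units of measure give a sound and complete test for backward stability at almost all weights. One further rank condition identifies the programs that have input-independent witnesses. Several questions remain.

**Special Weights.** Our results do not decide stability for every fixed choice of weights. Resonant weights need a finer analysis, and programs that tie many weights together may be resonant throughout. A program that is not well-dimensioned can also be stable for some signs, as $x+x^3$ is.

**Practical Bounds.** Theorem 6.3 rules out polynomial bounds in general. It would be useful to compute good bounds for particular weights when $\dim L$ is small, since these programs are the nearest to those that **Shel** already handles.

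**Preconditions.** Assumptions such as positive definiteness restrict the shares of a run, and hence its attached flows. A version of the type system that uses such restrictions could cover complete matrix factorizations.

## A Proofs From Section 6

This appendix proves Lemma 6.2. Lengths and measures on $(0,\infty)$ are taken with respect to $\mathrm dt/t$. The *slope* of a nonvanishing function $v(t)$ is $tv'(t)/v(t)$.

We use the following form of one-block quantifier elimination [25]. It follows from the case of a single polynomial equation by introducing slack variables and summing squares.

**Fact A.1.** *Let $D\ge2$, and let a subset of $\mathbb R^M$ be defined by a conjunction of polynomial equations and $O(M)$ inequalities, all of degree $O(D)$. Its projection to one or two coordinates is a Boolean combination of sign conditions on polynomials whose degrees sum to at most $D^{O(M)}$.*

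In particular, a projection to a line is a union of $D^{O(M)}$ points and intervals. A projection to a plane that has empty interior lies on an algebraic curve of degree $D^{O(M)}$.

**Lemma A.2.** *Let $P(t,v)$ be a nonzero polynomial of degree at most $E$, where $E\ge2$, and let $K\ge8E$. Call $t>0$ steep if some positive $C^1$ solution of $P(t,v(t))=0$, defined near $t$, has slope of magnitude greater than $K$ at $t$. The steep points have measure $O(E^6)/K$.*

*Proof.* Except at finitely many $t$, a local solution lies on a single irreducible factor of $P$, and that factor involves $v$. At the cost of a factor $E$, we may therefore assume that $P$ is irreducible, involves $v$, and is not divisible by $v$.

Put $G=(tP_t)^2-K^2(vP_v)^2$. If $P$ divides $G$, only finitely many points are steep. Otherwise, delete the values of $t$ over which $P=0$ meets $vP_vG=0$, together with the roots of the leading coefficient of $P$ in $v$. By Bézout's theorem, this removes $O(E^2)$ points. On each remaining interval, the positive solutions are smooth functions defined on the whole interval. A solution whose slope exceeds $K$ in magnitude at one point does so throughout, with constant sign.

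Write $P=\sum_ip_i(t)v^i$, omitting zero coefficients, and put $\rho=8E/K\le1$. Also delete every $t$ within distance $\rho$ of the modulus of a nonzero complex root of some $p_i$. This removes measure $O(E^3)/K$ and leaves $O(E^2)$ intervals. On these intervals, every root $\zeta$ of every $p_i$ satisfies
$$\frac{t}{|t-\zeta|}\le\frac1{1-e^{-\rho}}\le\frac2\rho .$$
Hence each $p_i$ has slope at most $2E/\rho=K/4$ in magnitude.

Consider one of these intervals, and suppose that it carries a steep solution. The terms $p_iv^i$ sum to zero, so the two largest magnitudes differ by a factor of at most $E$. At each $t$, some pair $i\ne j$ therefore satisfies
$$\left|\ln\left|\frac{p_iv^i}{p_jv^j}\right|\right|\le\ln E .$$
For a fixed pair, the ratio has slope of constant sign and of magnitude at least $K/2$. So the inequality holds on a set of measure at most $4\ln E/K$. Summing over the $O(E^2)$ pairs and the $O(E^2)$ intervals completes the proof. ∎

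For a polynomial $Q$, write $\nabla Q=(v_j\,\partial Q/\partial v_j)_{j\le N}$ for its gradient in $\ln v$.

**Lemma A.3.** *Let $Q(v,t)$ have degree at most $D$, where $D\ge2$ and $v\in\mathbb R^N$. There is an absolute constant $\kappa$ such that, for $K\ge D^{\kappa N}$, the set*
$$T=\big\{t>0:\ \exists v>0,\ \ Q=0,\ \ |t\,\partial_tQ|>K\|\nabla Q\|_2\big\}$$
*has measure at most $D^{\kappa N}/K$.*

*Proof.* Put $W=(t\partial_tQ)^2-K^2\|\nabla Q\|_2^2$. The set $S$ of positive $(v,t)$ with $Q=0$ and $W>0$ is empty or a manifold of dimension $N$, because $\partial_tQ\ne0$ on it. By the semialgebraic Sard theorem, $\nabla Q\ne0$ on the fiber of $S$ over $t$ for all but finitely many $t$.

We first select a curve of low degree that meets these fibers. Introduce $z=(v,u,y)\in\mathbb R^{2N+1}$ and the $N+2$ equations
$$G(z,t)=\big(Q,\ u_1^2v_1-1,\ \dots,\ u_N^2v_N-1,\ y^2W-1\big)=0 .$$
Their solution set $\mathcal M$ over $t>0$ is a finite cover of $S$. Each fiber $\mathcal M_t$ is closed in $\mathbb R^{2N+1}$. For all but finitely many $t$, the matrix $\partial_zG$ has full row rank on $\mathcal M_t$.

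The map $(z,t,\mu)\mapsto z-(\partial_zG)^{\mathsf T}\mu$ sends $\mathcal M\times\mathbb R^{N+2}$, of dimension at most $2N+2$, to $\mathbb R^{2N+1}$. Its fiber $Z$ over some point $z_0$ therefore has dimension at most one. For all but finitely many $t\in T$, a point of $\mathcal M_t$ nearest to $z_0$ lifts to $Z$, by the Lagrange multiplier rule.

By Fact A.1, the projection of $Z$ to each $(t,v_j)$-plane lies on a curve of degree $E=D^{O(N)}$. Semialgebraic choice gives a section of $Z$, defined and $C^1$ at all but finitely many points of $T$. Let $v(t)$ be its $v$-component.

Differentiate $Q(v(t),t)=0$ and use $W>0$. The vector of slopes of $v_1,\dots,v_N$ has norm greater than $K$, so some $v_j$ has slope greater than $K/\sqrt N$ in magnitude. Applying Lemma A.2 to each $j$ bounds the measure of $T$ by $O(N^{3/2}E^6)/K$. ∎

*Proof of Lemma 6.2.* For each sign pattern $\varsigma\in\{-1,0,1\}^N$, substitute $\varsigma_jv_j$ for $v_j$. At the cost of a factor $3^N$ in the probability, we may assume that $v>0$.

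*Step 1: a smooth hypersurface.* Let $P_1,P_2,\dots$ be finitely many polynomials of degree at most $D$ that define $\Gamma$. Add a positive variable $v_0$, and put
$$Q=(v_0-1)^2+\sum_iP_i^2 .$$
Let $\zeta>0$ be a regular value of $Q$, regarded as a function of $(v_0,v,c)$. For $i\le\ell$, let $X_i$ be the set of $c$ for which some positive $(v_0,v)$ satisfies
$$Q=\zeta,\qquad |c_i\,\partial_{c_i}Q|>(K/\ell)\,\|\nabla Q\|_2 .$$
Here $\nabla Q$ includes the variable $v_0$. Condition on the coordinates of $c$ other than $c_i$, and apply Lemma A.3. This gives $\Pr[X_i]\le\varphi\ell D^{O(N)}/K$. If $K/\ell$ is too small for that lemma, the bound holds trivially because $\varphi\ge1$.

*Step 2: enlarging the exceptional set.* Enlarge $X_i$ by distance $\rho$ in one coordinate at a time. By Fact A.1, each intermediate set meets every coordinate line in at most $D^{O(N+\ell)}$ points and intervals. Each enlargement therefore adds at most $2\rho\varphi D^{O(N+\ell)}$ to the probability. The union $X(\zeta)$ of the enlarged sets satisfies the probability bound in the statement, uniformly in $\zeta$.

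*Step 3: moving the parameters.* Suppose that $c\notin X(\zeta)$ and $d(c,c')\le\rho$. The path $c(t)=c'e^{t\ln(c/c')}$, for $0\le t\le1$, avoids every $X_i$. At points of $Q=\zeta$ over this path, we thus have
$$|\partial_tQ|\le K\,d(c,c')\,\|\nabla Q\|_2 .$$
Also $\nabla Q\ne0$ at these points. Otherwise the derivatives in $c$ would vanish too, contradicting the regularity of $\zeta$. The equation
$$\frac{\mathrm d}{\mathrm dt}\ln(v_0,v)=-\frac{\partial_tQ}{\|\nabla Q\|_2^2}\,\nabla Q$$
preserves $Q$ and has speed at most $K\,d(c,c')$. It carries every point of $Q=\zeta$ over $c'$ to a point over $c$ within that distance.

*Step 4: the limit.* Choose regular values $\zeta_j\to0$. By Fatou's lemma, the event that $c\in X(\zeta_j)$ for all large $j$ satisfies the same probability bound. Outside this event, Step 3 applies for infinitely many $j$.

Given $(v',c')\in\Gamma$ with $d(c,c')\le\rho$, the point $(1+\sqrt{\zeta_j},v',c')$ satisfies $Q=\zeta_j$. Move it to a point over $c$. The resulting points lie in a compact subset of the positive orthant, so a subsequence converges. Its limit satisfies $Q=0$, and hence gives $(v,c)\in\Gamma$ with $d(v,v')\le K\,d(c,c')$. ∎
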